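\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Reconfiguration of dense formations in a constant number of hyperbolic Lissajous moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the reconfiguration of $N$ labelled agents of non-zero size in an obstacle-free square or cube, by parametric moves that all agents fly on a common clock. Borkar et al.\ used such moves to add, remove or replace one quadrotor in a Lissajous formation. We show that arbitrary reconfigurations at constant density need only a constant number of moves, once Lissajous arcs of imaginary frequency, i.e., hyperbolas, are admitted. In the plane, four hyperbolic and two straight moves suffice if the agent diameter is a small fixed fraction of the spacing in the start and goal formations. If the spacing is only $1+\varepsilon$ diameters and the workspace is sufficiently large, the number of moves depends only on $\varepsilon$ and the dimension. The flight time is then within a constant factor of optimal on every instance, under bounds on any fixed number of derivatives. In contrast, at constant density, almost all permutations require $\Omega(\log N)$ synchronous moves along polynomial arcs of bounded degree or Lissajous arcs of prescribed real frequencies. The plans are computed centrally, and the constants obtained are very large.
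\end{abstract}

\section{Introduction}

The formation reconfiguration task is to take each member of a team of agents from its current position to an assigned one without collisions. For aerial agents it is attractive to do this with a few closed-form transitions flown on a common clock. Each agent then stores only a few way-points, and smoothness and safety can be certified before the flight.

Borkar, Hangal, Arya, Sinha and Vachhani \cite{borkar} carried out this programme for a surveillance formation on a Lissajous curve. They combine arcs of that curve, arcs of an ellipse and straight way-point transitions to add, remove or replace one agent. Their formation is a sparse ring whose cyclic order is preserved, and a second altitude is used for entry and exit. This leads to the question of how much a bounded number of parametric transitions can do. We ask whether the following objectives can be met together for \emph{every} assignment of goals to agents:
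\begin{enumerate}
\item[O1] Collision-free motion in a bounded workspace, at a density that does not decay with the number of agents $N$.
\item[O2] A number of transitions that does not grow with $N$.
\item[O3] A flight time within a constant factor of optimal, under bounds on speed, acceleration, jerk and higher derivatives.
\end{enumerate}

We prove that they can, in an obstacle-free cube of any dimension $n\ge2$. The transition that makes this possible is a Lissajous arc of imaginary frequency, along which one coordinate contracts exponentially while another expands. The results are:
\begin{enumerate}
\item Any two formations of separation $1$ are joined by $2n$ hyperbolic and two straight moves which keep a separation $\delta_n>0$ depending only on $n$ (Theorem \ref{thm_six}).
\item In a sufficiently large cube, any two formations of separation $1+\varepsilon$ are joined by $O_{n,\varepsilon}(1)$ such moves which keep separation $1$ (Theorem \ref{thm_dense}). This plan meets O3 (Corollary \ref{cor_time}). The density may thus be arbitrarily close to that of an optimal ball packing.
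\item With the transitions of \cite{borkar}, or with polynomial arcs of bounded degree, O1 and O2 are incompatible (Theorem \ref{thm_lower}).
\end{enumerate}
These results concern orders of growth. Their constants are far too large for direct use in flight.

Section \ref{sec_lit} reviews related work, and Section \ref{sec_prelim} defines the moves. Section \ref{sec_strategy} gives the basic strategy, which Section \ref{sec_dense} extends to small clearances. Section \ref{sec_lower} proves the lower bound, and Section \ref{sec_conc} concludes.

\section{Literature survey}\label{sec_lit}

Lissajous formations have been developed further by Boldrer et al.\ \cite{boldrer}, who add feedback synchronisation and use three-dimensional curves to enlarge the safety distance. General transitions of quadrotor teams are commonly computed by optimising piecewise polynomial trajectories on a shared time grid \cite{mellinger,honig}. For interchangeable and sufficiently spaced agents, a suitable assignment of goals makes one synchronous straight move collision-free \cite{capt}. Here the assignment is prescribed.

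Closest to our work is the theorem of Demaine et al.\ \cite{demaine}. For labelled discs with a clearance of one diameter, they obtain a flight time proportional to the largest displacement. They also show that this fails for densely packed discs, so some clearance is necessary for O3. Chinta et al.\ \cite{chinta} obtain constant-factor guarantees at area fractions slightly above one half. Both works bound only the speed. They simulate routing on a grid, so the number of steps grows with the distance travelled.

For arrays of atoms, Xu et al.\ \cite{xu} and Constantinides et al.\ \cite{atoms} route arbitrary permutations in $O(\log N)$ parallel steps, and the latter prove this optimal for their hardware model. A bounded number of moves \emph{per agent} has been studied when agents move one at a time \cite{bereg,horst}. In the present paper the number of moves of the whole team is bounded.

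Several classical ideas enter the proofs. Working from both ends towards a common middle formation comes from Bene\v{s} networks \cite{benes}, and one hyperbolic move does the work of logarithmically many stages of such a network. Different rows are kept apart by a badly approximable number, as in the theory of admissible lattices \cite{skriganov}. We balance several orders by the method of Beck and Fiala \cite{bf}; see also Bohus \cite{bohus}. The lower bound is an entropy version of the counting method of Kleitman and Winston \cite{kw}, with a conditioning step similar to that of \cite{rt}.

\section{Preliminaries}\label{sec_prelim}

The centres of the agents are confined to $\Omega=[0,L]^n$, where $n\ge2$ and $L\ge1$. A \emph{formation} is a tuple $P=(p_1,\dots,p_N)\in\Omega^N$, and its \emph{separation} is the least Euclidean distance between two of its points. Separation $d$ accommodates spherical hulls of diameter $d$. The \emph{displacement} between two formations is
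\[
D(P,Q)=\max_i\|p_i-q_i\|_\infty .
\]

A \emph{move} consists of continuous curves $f_1,\dots,f_N:[0,1]\to\Omega$ with a common parameter $s$. Its separation is the least separation of $(f_1(s),\dots,f_N(s))$ over all $s$. A \emph{plan} is a sequence of moves, each starting where the previous one ends. Throughout, ``has separation $d$'' means that the separation is at least $d$. We use two kinds of moves.

\subsubsection*{Straight move}
The straight move from $P$ to $Q$ is $f_i(s)=(1-s)p_i+sq_i$.

\subsubsection*{Hyperbolic move}
Fix an axis $k\in\{2,\dots,n\}$ and a number $\theta\in(0,1]$, both common to all agents. Put $\omega=\ln(1+1/\theta)$ and
\[
\lambda(s)=\theta\big(e^{\omega(1-s)}-1\big),\qquad \nu(s)=\theta\big(e^{\omega s}-1\big).
\]
Then $\lambda$ decreases from $1$ to $0$ and $\nu$ increases from $0$ to $1$. Since $(\lambda+\theta)(\nu+\theta)=\theta(1+\theta)$,
\begin{equation}
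\lambda\nu=\theta(1-\lambda-\nu).\label{eq_hyp}
\end{equation}
Write $x$ for the first coordinate and $y$ for the $k$th. The hyperbolic move from the points $(x_i,y_i)$ to the points $(x_i^+,y_i^+)$ is
\begin{equation}
x_i(s)=x_i^++\lambda(s)(x_i-x_i^+),\qquad y_i(s)=y_i+\nu(s)(y_i^+-y_i),\label{eq_move}
\end{equation}
with the other coordinates constant. Its time reversal is also called a hyperbolic move. Both coordinates in \eqref{eq_move} solve an equation $u''=\omega^2(u-u_0)$, which is the Lissajous equation with frequency $\mathrm{i}\omega$.

In both kinds of move every coordinate is monotone, so a move stays in $\Omega$ if its end points do. For small $\theta$ the hyperbola has a tight corner. The next lemma, proved in the appendix, shows that the corner costs only a constant factor in time.

\begin{lemma}\label{lem_clock}
Let $r\ge1$ and $T>0$. A straight or hyperbolic move in which no coordinate changes by more than $E$ can be flown in time $T$ on a common clock $s(t)$ as follows. The trajectories are smooth, their first $r$ time derivatives vanish at both ends, and for $j\le r$ the $j$th derivative has norm at most $CE/T^j$. The constant $C$ depends only on $n$ and $r$.
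\end{lemma}

\section{Proposed reconfiguration strategy}\label{sec_strategy}

The strategy transforms the start and the goal formation until they coincide. Its basic step collapses every row of agents onto a single abscissa while spreading it out along another axis. Two agents at distance $r$ in a row then have a horizontal gap $\lambda r$. We arrange that their vertical gap is at least of order $\nu D/r$, where $D$ is the length of the row. By \eqref{eq_hyp}, with $\theta$ of order $1/D$, the two gaps are never small together. The main difficulty is to choose vertical positions that serve both formations.

\subsection{Labels for two orders}

We use the Beck--Fiala theorem \cite{bf} in the following form. If every column of a real matrix $X$ has $\ell^1$ norm at most $1$, then some vector $v$ with entries $\pm1$ satisfies $\|Xv\|_\infty\le2$. Such a vector can be found in polynomial time.

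\begin{lemma}\label{lem_labels}
Let $\sigma_1,\sigma_2:\{1,\dots,N\}\to\{0,\dots,N-1\}$ be bijections, and let $c=2^{-60}$. There are labels $\zeta_1,\dots,\zeta_N\in[0,1]$, computable in polynomial time, with
\[
|\zeta_i-\zeta_j|\ge\frac{c}{|\sigma_o(i)-\sigma_o(j)|}\qquad\text{for } i\ne j \text{ and } o=1,2.
\]
\end{lemma}

\begin{proof}
We choose the binary digits of the labels in rounds $k=0,\dots,k^*-1$, where $k^*=\lceil\log_2N\rceil+60$. The \emph{value} $z_k(i)$ of agent $i$ is the integer formed by its first $k$ digits. Thus $z_0(i)=0$ and $z_{k+1}(i)-2z_k(i)\in\{0,1\}$. At the end we set $\zeta_i=2^{-k^*}z_{k^*}(i)$. An \emph{interval of level $\ell$} in order $o$ is a set $\{i: a2^\ell\le\sigma_o(i)<(a+1)2^\ell\}$ with $a\in\mathbb Z$.

\emph{Step 1: balancing.} Suppose that in round $k$ some disjoint pairs of agents are given, each marked as needing equal digits or opposite digits. Encode the digits as signs. There is one free sign for each pair and one for each unpaired agent.

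For each order, each $1\le h\le k^*-k$, each interval $I$ of level $k+h$ and each $z$, sum the signs over the class $\{i\in I:z_k(i)=z\}$ and divide by $4h(h+1)$. An agent lies in exactly one class for each order and each $h$. Hence the coefficients of a free sign have absolute sum at most
\[
2\cdot2\sum_{h\ge1}\frac1{4h(h+1)}=1 .
\]
By the Beck--Fiala theorem, we can respect the marks and split every such class, of size $u$ say, into two parts of size at most $u/2+4h(h+1)$.

We do this in every round. In an interval of level $\ell\le k^*$, the number of agents with any given value of $z_\ell$ is then at most
\begin{equation}
2^\ell\cdot2^{-\ell}+\sum_{h\ge1}\frac{4h(h+1)}{2^{h-1}}=65,\label{eq_65}
\end{equation}
however the marked pairs are chosen.

\emph{Step 2: separating.} Fix an order and a level $\ell$. Group the intervals of level $\ell$ into consecutive pairs, called \emph{windows}. We claim that any ten consecutive rounds, starting at round $\ell$ or later, can be used to make the values in each window differ pairwise by at least $2$.

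By \eqref{eq_65}, at most $130$ agents of a window share a value. In each of eight rounds, form as many disjoint pairs as possible from agents with the same window and the same value, and mark them opposite. A multiplicity $u$ drops to at most $\lceil u/2\rceil$ in each round. Since $130\le2^8$, the values in each window become distinct.

The pairs of a window whose values now differ by exactly $1$ form disjoint paths, and so split into two matchings. Mark one matching equal in the ninth round and the other in the tenth. Equal digits double a difference. Moreover, in any round a difference $u\ge1$ becomes at least $2u-1\ge u$. This proves the claim, and shows that the differences persist.

\emph{Step 3: the schedule.} There are two ways to group the intervals of a level into windows. Two agents whose ranks differ by at most $2^\ell$ share a window in one of them. So rounds $\ell,\dots,\ell+19$ can separate all such pairs for one order. We use them for order $1$ when $\ell\equiv0\pmod{40}$ and for order $2$ when $\ell\equiv20\pmod{40}$.

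Let the ranks of $i$ and $j$ in order $o$ differ by $r\ge1$. Let $\ell$ be the first level used for that order with $2^\ell\ge r$. Then $2^\ell<2^{40}r$ and $\ell+20\le k^*$. Since $|z_{\ell+20}(i)-z_{\ell+20}(j)|\ge2$, we get $|\zeta_i-\zeta_j|\ge2^{-\ell-20}\ge c/r$.
\end{proof}

\subsection{Aligned formations}

Let $P$ and $Q$ have separation $1$, and let $\max\{1,D(P,Q)\}\le D\le L$. After increasing $D$ by a factor of at most $2$, we may assume that $L/D$ is an integer. For each agent fix $\beta(i)\in\mathbb Z^n$ with
\[
p_i\in D\big(\beta(i)+[0,1]^n\big)\subset\Omega ,
\]
and write $b_i=\beta_1(i)$. These indices are used for both formations and never change.

Two agents are in the same \emph{row} if their coordinates $2,\dots,n$ agree. For $0<\eta\le1$, a formation is \emph{$\eta$-aligned} if:
\begin{enumerate}
\item[A1] Every coordinate of agent $i$ is within $3D$ of the corresponding coordinate of $D\beta(i)$.
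\item[A2] The coordinates $2,\dots,n$ are multiples of $\eta$.
\item[A3] Agents $i\neq j$ in the same row are at least $\eta$ apart and have $b_i\equiv b_j\pmod 7$.
\end{enumerate}
A \emph{row order} lists the agents row by row, each row by increasing first coordinate.

\subsection{Turning the rows}

Take an $\eta$-aligned formation, and labels $\zeta_i$ satisfying the inequality of Lemma \ref{lem_labels} for a row order. Fix an axis $k\ge2$, let $x_i,y_i$ be the first and $k$th coordinates of agent $i$, and put
\[
\eta^+=2^{-8}c\,\eta,\qquad \theta=2^{-10}\eta/D .
\]
The \emph{turn towards axis $k$} is the hyperbolic move \eqref{eq_move} with
\begin{align}
x_i^+&=D\big(b_i+\{\sqrt2\,y_i/\eta\}\big),\label{eq_x}\\
y_i^+&=\min\big\{y\in\eta^+(b_i+7\mathbb Z):\ y\ge D(\beta_k(i)+\zeta_i/2)\big\}.\label{eq_y}
\end{align}
The braces in \eqref{eq_x} denote the fractional part.

\begin{prop}\label{prop_turn}
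The turn has separation $\eta^+$ and ends in an $\eta^+$-aligned formation.
\end{prop}

\begin{proof}
As $7\eta^+\le D/2$, both $x_i^+-Db_i$ and $y_i^+-D\beta_k(i)$ lie in $[0,D]$. So the end formation lies in $\Omega$ and satisfies A1, and no coordinate changes by more than $4D$.

Fix two agents $i,j$ and let $\Delta$ denote differences between them. If they differ in a coordinate other than $1$ and $k$, they stay $\eta$ apart by A2. Otherwise there are three cases.

\emph{Case 1: same row, $b_i\ne b_j$.} By A3 we may assume $\Delta b\ge7$. Then $\Delta x\ge D$ by A1, and $\Delta x^+\ge7D$. Hence $\Delta x(s)\ge D$ for all $s$.

\emph{Case 2: same row, $b_i=b_j$.} Let $r=|\Delta x|$, so that $\eta\le r\le6D$. The ranks of the two agents differ by at most $r/\eta$, which gives $|\Delta\zeta|\ge c\eta/r$. Therefore $|\Delta(\beta_k+\zeta/2)|\ge c\eta/(2r)$; when $\Delta\beta_k\ne0$ this holds because the left side is at least $1/2$. Since $7\eta^+\le c\eta/24\le c\eta D/(4r)$, we obtain
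\[
|\Delta y^+|\ge\frac{c\eta D}{2r}-7\eta^+\ge\frac{c\eta D}{4r}\ge\frac{c\eta}{24}.
\]
Here $\Delta x^+=\Delta y=0$, so $|\Delta x(s)|=\lambda r$ and $|\Delta y(s)|=\nu|\Delta y^+|$. If $\lambda\ge1/4$ or $\nu\ge1/4$, one of these is at least $c\eta/96\ge\eta^+$. Otherwise \eqref{eq_hyp} gives $\lambda\nu\ge\theta/2$, and
\[
|\Delta x(s)|\,|\Delta y(s)|\ge\frac\theta2\cdot\frac{c\eta D}4=2^{-13}c\eta^2\ge(\eta^+)^2 .
\]

\emph{Case 3: different rows.} Now $J=|\Delta y|/\eta$ is a positive integer. If $a$ is the integer nearest to $\sqrt2J$, then
\[
|\sqrt2J-a|=\frac{|2J^2-a^2|}{\sqrt2J+a}\ge\frac1{4J}.
\]
Thus $|\Delta x^+|\ge D/(4J)$, and \eqref{eq_move} gives
\[
|\Delta y(s)|\ge\eta J-8D\nu,\qquad |\Delta x(s)|\ge\frac D{4J}-8D\lambda .
\]
If $\nu\le\eta J/(16D)$, the first bound is at least $\eta/2$. Otherwise $J<16D/\eta$, and $\lambda\le\theta/\nu\le1/(64J)$ by \eqref{eq_hyp}. The second bound is then at least $D/(8J)\ge\eta/128$.

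This proves the separation, including at $s=1$. Property A2 holds for $\eta^+$ because $\eta/\eta^+$ is an integer. Finally, $y_i^+=y_j^+$ forces $b_i\equiv b_j\pmod7$, which completes A3.
\end{proof}

\subsection{Steps of the reconfiguration}

Let $\eta_0=1/(32n)$. The plan is constructed as follows.
\begin{enumerate}
\item \textbf{Alignment:} In each of $P$ and $Q$, use one straight move to shift each of the coordinates $2,\dots,n$ of agent $i$, by at most $8\eta_0$, to a point of $[0,L]\cap\eta_0(b_i+7\mathbb Z)$.
\item \textbf{Turns:} For $k=n,n-1,\dots,2$, apply Lemma \ref{lem_labels} to row orders of the two current formations. Turn both towards axis $k$ with the same labels.
\item \textbf{Last turn:} Repeat this once more with $k=2$.
\item \textbf{Flight:} Fly the moves constructed from $P$, and then the moves constructed from $Q$ in reverse.
\end{enumerate}

\begin{theorem}\label{thm_six}
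Let $P,Q$ be formations of separation $1$ in $[0,L]^n$, where $n\ge2$, and let $\max\{1,D(P,Q)\}\le D\le L$. Then $P$ is joined to $Q$ by two straight and $2n$ hyperbolic moves with separation
\[
\delta_n=2^{-68n}/(32n).
\]
No coordinate changes by more than $8D$ in one move. The axes and the parameters $\theta$ depend only on $n$, $L$ and $D$.
\end{theorem}

\begin{proof}
Step 1 shifts each agent by at most $1/4$. It therefore has separation $1/2$ and produces two $\eta_0$-aligned formations. Proposition \ref{prop_turn} then applies to each of the $n$ turns on either side, and each turn multiplies $\eta$ by $2^{-68}$.

By \eqref{eq_y}, a turn towards axis $k$ gives agent $i$ the same $k$th coordinate in both formations. So after Step 2 the formations agree in coordinates $2,\dots,n$. By \eqref{eq_x} and \eqref{eq_y}, the last turn makes them identical. The bound $8D$ is the bound $4D$ above, with the possible doubling of $D$ included.
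\end{proof}

\begin{remark}
In the plane each agent needs five intermediate way-points. Any number of agents can be added, removed or replaced in these six moves, by including their parking positions in $P$ and $Q$.
\end{remark}

\section{Reconfiguration with arbitrarily small clearance}\label{sec_dense}

We now remove the loss of separation in Theorem \ref{thm_six}, at the cost of a larger constant number of moves. The available clearance is gathered into empty regions, where batches of agents are dilated and rearranged.

\begin{theorem}\label{thm_dense}
For $n\ge2$ and $\varepsilon>0$ there are constants $L_0$ and $\Gamma$ with the following property. If $L\ge L_0$, then any two formations $P,Q$ of separation $1+\varepsilon$ in $[0,L]^n$ are joined by at most $\Gamma$ straight and hyperbolic moves with separation $1$. No coordinate changes by more than $\Gamma D(P,Q)$ in one move.
\end{theorem}

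The proof occupies the next three subsections. Write $D=D(P,Q)$. If $D\le\varepsilon/(2\sqrt n)$, one straight move suffices, so assume that $D$ is larger. Let $W=\lceil2/\delta_n\rceil+2$. Choose an integer $G\ge W^n$ with $(G+2)/G<1+\varepsilon$, and then $L_0$ such that
\begin{equation}
\frac{\Lambda}{(1+\varepsilon)G}\le\frac{\Lambda}{G+2}-1\qquad\text{for all }\Lambda\ge L_0.\label{eq_fit}
\end{equation}
If $GD\le L$, choose $\Lambda$ between $\max\{GD,L_0\}$ and twice that number, with $L/\Lambda$ an integer. If $GD>L$, take $\Lambda=L$. In both cases $\Lambda=O_{n,\varepsilon}(D)$.

\subsection{Loading into containers}

Tile $\Omega$ by cubes of side $\Lambda$, called \emph{halls}. Divide each hall in two ways: into $G^n$ equal \emph{cells}, and into $(G+2)^n$ equal \emph{slots} of side $\sigma=\Lambda/(G+2)$. A \emph{container} is a copy of a cell scaled by $1/(1+\varepsilon)$ and centred in a slot. By \eqref{eq_fit}, it is at least $1/2$ away from the boundary of the slot.

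One straight move maps the agents of $P$ in each cell homothetically into a \emph{start container}, placed in the slot with the same index in the same hall. This map acts on each coordinate by a function $\varphi$ with
\[
\varphi(x')-\varphi(x)\ge(x'-x)/(1+\varepsilon)\qquad\text{for } x'\ge x .
\]
So no distance shrinks by more than the factor $1+\varepsilon$ during the move, and the separation is at least $1$.

The same construction for $Q$ defines the \emph{goal containers}, and a final site in one of them for every agent. It remains to transfer the agents to these sites, bring the goal containers to their slots, and reverse the loading move of $Q$. Containers are only bookkeeping, so empty ones may be created or discarded freely.

\subsection{Transactions between containers}

We use the following fact on sliding puzzles \cite{wilson,kms}. On a $2$-connected graph that is not a cycle, with at least two unoccupied vertices, labelled pebbles can be brought to any arrangement by moving one at a time to an adjacent unoccupied vertex.

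\begin{claim}\label{clm_trans}
Consider a box made of at most $3^n$ halls, with at least $W^n$ empty slots. The agents of any two of its containers can be redistributed between them, to any sites of separation $1$, and all its containers can then be brought to prescribed slots. This \emph{transaction} takes $O_{n,\varepsilon}(1)$ moves of separation $1$ inside the box. Transactions in disjoint boxes can be flown simultaneously.
\end{claim}

\begin{proof}
Sliding a container into an adjacent empty slot is a straight move of separation $1$. The number of arrangements is bounded, so each can be reached in a bounded number of slides.

Clear a cube of $W^n$ slots of all but the two chosen containers. Inside its outer layer of slots lies a cube of side at least $2\sigma/\delta_n$. Place the two containers in a corner of this inner cube, within a subcube of side $2\sigma$. Theorem \ref{thm_six}, with $L=D=2\sigma$, gives a plan of separation $\delta_n$ for the required redistribution. Dilate the agents about the corner by the factor $1/\delta_n$, fly the dilated plan, and contract again. Dilation and contraction are straight moves, and the separation is at least $1$ throughout. Then slide the containers to their prescribed slots.

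All agents stay at least $1/2$ away from the boundary of the box. The hyperbolic moves have the same axes and parameters in every box. After padding with idle moves, different boxes can therefore share one sequence of moves.
\end{proof}

\subsection{Schedule of the transactions}

Each container belongs to the hall of its cell and is returned to that hall after every transaction. We will ensure that at most $(G+3)G^{n-1}$ containers of a hall are in use at any time. Since
\[
(G+2)^n-(G+3)G^{n-1}\ge G^{n-1}\ge W^n,
\]
Claim \ref{clm_trans} is then always applicable.

\emph{Case 1: $GD\le L$.} The cells have side at least $D$, so the goal cell of an agent is its start cell shifted by some $e\in\{-1,0,1\}^n$. Run through the indices $a\in\{1,\dots,G\}^n$ in lexicographic order. For each $a$, run through all $e$ and through the $3^n$ classes of halls modulo $3$.

For all halls of the class simultaneously, take the start container of cell $a$ and transfer the agents bound for cell $a+e$ to their final sites. That cell may lie in an adjacent hall. The transaction takes place in the box formed by the hall and its neighbours, and these boxes are disjoint within a class.

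While $a$ is being processed, the start containers in use have first index at least $a_1$. The goal containers in use have first index at most $a_1+1$ or equal to $G$. Each hall thus uses at most $(G-a_1+1)G^{n-1}+(a_1+2)G^{n-1}$ containers, as required.

\emph{Case 2: $GD>L$.} There is only one hall. Order the start containers by nondecreasing number of sites and the goal containers by nonincreasing number of sites. Number the start sites and the goal sites consecutively in these orders.

First permute the agents among the start sites so that the agent bound for goal site $u$ occupies start site $u$. To do so, treat the start containers in turn. One transaction with each later container fetches the agents that belong to the current one, in exchange for equally many that do not. Each transaction also seats, at its proper site, every agent involved that is in its proper container.

Next, for $a=1,\dots,G^n$, transfer the agents of start container $a$ to their final sites. The first $a$ start containers have at most $aN/G^n$ sites, and the first $a$ goal containers have at least that many. Hence only goal containers $1,\dots,a$ are needed at stage $a$, and at most $G^n+1$ containers are in use.

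In both cases there are $O_{n,\varepsilon}(1)$ rounds of transactions, and no coordinate changes by more than $3\Lambda$ in a move. Sliding the goal containers to their slots and unloading them completes the proof of Theorem \ref{thm_dense}. \qed

\subsection{Flight time}

Fix positive bounds $V_1,\dots,V_r$ on the norms of the first $r$ time derivatives of every trajectory. Let $T_{\rm opt}$ be the infimum of the durations of $C^r$ motions from $P$ to $Q$ that obey these bounds and start at rest, i.e., with derivatives of orders $1,\dots,r-1$ equal to zero. Collisions are ignored in this definition.

\begin{corollary}\label{cor_time}
The plan of Theorem \ref{thm_dense} can be flown from rest to rest, within the bounds, in time at most $C(n,\varepsilon,r)\,T_{\rm opt}$. If $D(P,Q)\ge1$, the plan of Theorem \ref{thm_six} with $D=D(P,Q)$ can be flown in time at most $C(n,r)\,T_{\rm opt}$.
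\end{corollary}

\begin{proof}
By Taylor's formula, $T_{\rm opt}\ge T_*:=\max_{j\le r}(D(P,Q)/V_j)^{1/j}$. By Lemma \ref{lem_clock}, each of the boundedly many moves can be flown in a bounded multiple of $T_*$.
\end{proof}

\section{Limits of harmonic and polynomial transitions}\label{sec_lower}

We now show that the usual transitions cannot replace the hyperbolic move. Write $\|f\|=\max_s|f(s)|$ for a curve $f:[0,1]\to\mathbb R^n$, and fix a constant $A\ge2$. A family $\mathcal F$ of continuous curves has \emph{order} $m\ge1$ if:
\begin{enumerate}
\item[R1] For $f,g\in\mathcal F$ and every $E\subset[0,1]$ of measure $|E|>0$,
\[
\|f-g\|\le(A/|E|)^m\sup_E|f-g| .
\]
\item[R2] There is a map $\Psi$ from $\mathcal F$ to a normed space of dimension at most $Am$ with $\|f-g\|\le\|\Psi f-\Psi g\|\le A\|f-g\|$.
\end{enumerate}

The Remez inequality \cite{remez} states that $\sup_{[0,1]}|u|\le(4/|E|)^m\sup_E|u|$ for a real polynomial $u$ of degree at most $m$. Nazarov's inequality \cite{nazarov} gives the same bound, with an absolute constant in place of $4$, for a linear combination of $m+1$ exponentials with purely imaginary exponents. Hence the following families qualify, with $A$ depending only on $n$:
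\begin{itemize}
\item Polynomial curves of degree at most $m$ have order $m$.
\item Curves whose coordinates combine a constant with sinusoids of $m$ prescribed real frequencies, however large, have order $2m$.
\item Curves in which each coordinate is a constant plus one sinusoid, with a frequency in $[0,2\pi]$ chosen by the agent, have order $4$.
\end{itemize}
The first two families are linear spaces, so R2 is immediate. In the third, each coordinate of $f-g$ solves $u^{(5)}+(a^2+b^2)u'''+a^2b^2u'=0$ for some $a,b\in[0,2\pi]$. By compactness, its maximum is uniformly comparable to the norm of its $4$-jet at $0$, which gives R2. The three families contain, respectively, the way-point transitions, the Lissajous arcs and the ellipse transitions of \cite{borkar}.

\begin{theorem}\label{thm_lower}
Let $\rho>0$, and let $P$ be a formation of $N\ge\rho L^n$ agents with separation $1$ in $[0,L]^n$. Fix families $\mathcal F_1,\dots,\mathcal F_K$ of orders $m_1,\dots,m_K$. Plans of separation $1$ whose $l$th move uses curves from $\mathcal F_l$ realise at most
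\[
\exp\Big(CN\sum_{l=1}^K m_l\ln(2m_l)\Big)
\]
permutations of $P$, where $C$ depends only on $n$, $A$ and $\rho$.
\end{theorem}

The proof is in the appendix. If the sum is at most $(\ln N)/(2C)$, then at most $N^{N/2}=o(N!)$ permutations are realised. This remains $o(N!)$ if the sequence of families may be selected from a list of $e^N$ candidates. So almost all permutations need $\Omega(\log N)$ moves of bounded order. Likewise, polynomial splines on a shared time grid need a total degree of $\Omega(\log N/\log\log N)$. By scaling, the same holds for any fixed separation, such as $\delta_n$.

\begin{remark}
For real exponents $\pm\omega$, Nazarov's inequality carries an additional factor $e^{\omega}$. Our moves have $e^\omega$ of order $D$, which is how they escape Theorem \ref{thm_lower}. The theorem does not apply to plans in which every agent has its own clock.
\end{remark}

\section{Conclusion}\label{sec_conc}

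In a large obstacle-free cube, any fixed clearance allows every labelled reconfiguration to be flown in a constant number of synchronous straight and hyperbolic moves. The flight time is optimal up to a constant factor under derivative bounds of any fixed order. At the same densities, ordinary Lissajous arcs and polynomial arcs of bounded degree need at least logarithmically many moves for almost all permutations.

It remains open to obtain constants of practical size, starting with Lemma \ref{lem_labels}, and to compute the way-points in a decentralised manner.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem_clock}:}
By scaling, let $T=1$. Let $g(t)$ be $\int_0^t\tau^r(1-\tau)^r\,d\tau$, normalised so that $g(1)=1$. For $r=2$ this is the symmetric transition profile of \cite{borkar}. For a straight move take $s=g(t)$.

For a hyperbolic move, $v=\nu-\lambda$ increases from $-1$ to $1$ with $s$. From $(\lambda+\theta)(\nu+\theta)=\theta(1+\theta)$ we get
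\[
\lambda=\tfrac12(\Phi-v)-\theta,\qquad \nu=\tfrac12(\Phi+v)-\theta,\qquad \Phi=\sqrt{v^2+4\theta(1+\theta)}.
\]
Let $q\in\{r,r+1\}$ be odd, and define the clock by $v=u^q$ with $u=2g(t)-1$. Writing $w^{2q}=4\theta(1+\theta)$, we have $\Phi=\sqrt{u^{2q}+w^{2q}}$.

This function of $(u,w)$ is smooth away from the origin and homogeneous of degree $q$. Its derivatives of order at most $q$ are therefore bounded for $|u|\le1$ and $0<w\le3$. Hence the first $r$ time derivatives of $\lambda$ and $\nu$ are bounded independently of $\theta$. They vanish at the ends because those of $g$ do. \qed

\medskip
In the rest of the appendix, $C$ denotes constants depending only on $n,A,\rho$, and $H$ is Shannon entropy with natural logarithms. Rescale so that the separation is $4$. Cover the workspace by $M$ disjoint half-open grid cubes of diameter $1$, now called \emph{cells}, with $N\le M\le CN$. Two curves \emph{meet} if they lie in the same cell for some common value of $s$.

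\begin{lemma}\label{lem_entropy}
Let $\mathcal N$ be a finite set of curves in the workspace, from a family of order $m$, with pairwise distances at least $1$. Let $Z$ be a random element of $\mathcal N$, and let $Y$ be the pair of its end cells. Let $p$ be the probability that two independent copies of $Z$ meet. Then
\[
H(Z)\le\ln M+Cm^2\ln(2Mp),\qquad H(Y)\le\ln M+Cm\ln(2Mp).
\]
\end{lemma}

\begin{proof}
Let $S$ be uniform on $[0,1]$ and independent of $Z$. Let $U$ be the cell of $Z(S)$, and let $Z'$ be a conditionally independent copy of $Z$ given $(S,U)$. Write $\mu$ for the law of $Z$, and $\mu_s(f)$ for the probability that $Z(s)$ is in the cell of $f(s)$. Let $\ell(f,g)$ be the measure of the set of $s$ at which $f$ and $g$ share a cell.

The density of $(S,Z,Z')$ at $(s,f,g)$ is $\mu(f)\mu(g)/\mu_s(f)$ when $f(s)$ and $g(s)$ share a cell, and zero otherwise. Therefore
\[
\mathbb E\,\frac{\mu_S(Z)}{\ell(Z,Z')}\le p,\qquad \mathbb E\,\frac1{\mu_S(Z)}\le M .
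\]
Jensen's inequality gives $0\le\mathbb E\ln(1/\ell(Z,Z'))\le\ln(Mp)$.

Let $j$ be the least nonnegative integer with $\|Z-Z'\|\le e^j$. By R1, $j\le1+m\ln(A/\ell(Z,Z'))$, so $\mathbb Ej\le Cm\ln(2Mp)$. Also $H(j)\le1+\mathbb Ej$.

Given $Z'$ and $j$, property R2 and a volume comparison leave at most $(1+2Ae^j)^{Am}$ possibilities for $Z$. There are at most $e^{C(j+1)}$ possibilities for $Y$. Hence $H(Z\mid Z')\le Cm^2\ln(2Mp)$ and $H(Y\mid Z')\le Cm\ln(2Mp)$. Finally, for $X=Z$ or $X=Y$,
\[
H(X)\le H(U\mid S)+H(X\mid S,U)\le\ln M+H(X\mid Z'),
\]
because $H(X\mid S,U)=H(X\mid S,U,Z')$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm_lower}:}
The \emph{trace} of a move is the set of the $N$ pairs (initial cell, final cell) of its agents. Agents occupy distinct cells, so the traces of a plan determine its permutation. It suffices to show that the number $T$ of traces for one family of order $m$ satisfies
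\[
\ln T\le CNm\ln(2m).
\]
For $N<4m$ this follows from $T\le M^{2N}$. So let $N\ge4m$ and $T\ge1$.

Fix one move for each trace. Choose a trace uniformly at random, and list the curves of its move in uniformly random order as $F_1,\dots,F_N$. Among the finitely many curves used, let $\mathcal N$ be a maximal set with pairwise distances at least $1$. Round each $F_i$, by a fixed rule, to some $Z_i\in\mathcal N$ with $\|F_i-Z_i\|<1$. The $Z_i$ are exchangeable, and no two of them meet.

Let $Y_i$ be the pair of end cells of $Z_i$. It determines the end cells of $F_i$ up to $C$ choices, so
\begin{equation}
\ln T+\ln N!\le H(Y_1,\dots,Y_N)+CN.\label{eq_T}
\end{equation}

Put $h_k=H(Z_{k+1}\mid Z_1,\dots,Z_k)$. Let $p_k$ be the probability that two conditionally independent copies of $Z_{k+1}$, given $Z_1,\dots,Z_k$, meet. Lemma \ref{lem_entropy} and Jensen's inequality give, with $B=Cm^2\ge1$,
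\begin{align}
h_k&\le\ln M+B\ln(2Mp_k),\label{eq_h}\\
H(Y_{k+1}\mid Z_1,\dots,Z_k)&\le\ln M+Cm\ln(2Mp_k).\label{eq_Y}
\end{align}

For $k\le N-2$, exchangeability shows that $h_k-h_{k+1}$ is the conditional mutual information of $Z_{k+1}$ and $Z_{k+2}$. These two curves never meet. A law supported on a set of reference probability $1-p$ has relative entropy at least $-\ln(1-p)\ge p$. Hence
\begin{equation}
h_k-h_{k+1}\ge p_k.\label{eq_drop}
\end{equation}

Let $w_k=\exp((\ln M-h_k)/B)$. By \eqref{eq_h}, $w_kp_k\ge1/(2M)$, and in particular $w_0\ge1/(2MB)$. By \eqref{eq_drop},
\[
w_{k+1}\ge w_k(1+p_k/B)\ge w_k+\frac1{2MB}.
\]
It follows that
\begin{equation}
h_k\le\ln M+B\ln\frac{2MB}{k+1}.\label{eq_decay}
\end{equation}

Let $k_0=\lfloor N/(4m)\rfloor$, so that $M/k_0\le Cm$. Conditioning also on the trace shows that $h_{2k_0}\ge\ln(N-2k_0)\ge\ln(N/2)$. By \eqref{eq_drop} and \eqref{eq_decay},
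\[
\sum_{k=k_0}^{2k_0-1}p_k\le h_{k_0}-h_{2k_0}\le Cm^2\ln(2m).
\]
So some $k\in[k_0,2k_0)$ has $Mp_k\le Cm^3\ln(2m)$. For this $k$, exchangeability, \eqref{eq_Y} and \eqref{eq_decay} yield
\begin{align*}
H(Y_1,\dots,Y_N)&\le\sum_{j<k}h_j+(N-k)\,H(Y_{k+1}\mid Z_1,\dots,Z_k)\\
&\le N\ln M+Bk\ln\frac{2eMB}{k}+CNm\ln(2m).
\end{align*}
As $k_0\le k\le N/(2m)$, the middle term is at most $CNm\ln(2m)$. Since $N\ln M-\ln N!\le CN$, the bound on $T$ follows from \eqref{eq_T}. \qed

\end{document}
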